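\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathbb{C}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Limits of diagonal balancing for entry-wise backward stable
deflation in quadratic eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{KVADeig} algorithm of Drma\v{c} and \v{S}ain Glibi\'{c}
balances an $n\times n$ pencil $\lambda^2M+\lambda C+K$ by diagonal
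matrices, and then deflates infinite and zero eigenvalues by norm-wise
rank decisions. This paper asks whether a better balancing could make
these decisions entry-wise backward stable. For a single eigenvalue it
can, by theorems of Bauer and Rump. We prove that, for $n\ge9$ and
$1\le r<n$, numerical rank $r$ under all balancings implies entry-wise
closeness to rank at most $r$ if and only if $r\in\{1,2,n-1\}$.
The failure can be almost total. There are matrices $M$ for which every
balancing exhibits $n-O(\log^3n)$ independent eigenvectors at infinity,
while relative changes of the entries up to a prescribed $\delta<1$
produce only $o(n)$. If errors are only known to be small in norm, a
deterministic procedure that finds all exact null vectors and is
entry-wise stable needs $\Omega(n/\log^2n)$ different balancings, and $n$
suffice. For the later deflation steps, we give a pencil that is
norm-wise close to having $n-1$ infinite eigenvalues under every
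balancing, but is not entry-wise close to having two.
\end{abstract}

\section{Introduction}

We study the removal of infinite eigenvalues from the quadratic eigenvalue
problem
\begin{equation}\label{qep}
Q(\lambda)x=(\lambda^2M+\lambda C+K)x=0,\qquad M,C,K\in\CC^{n\times n}.
\end{equation}
The eigenvectors of $\lambda=\infty$ are the null vectors of $M$, and its
algebraic multiplicity is the order of $\det(M+\mu C+\mu^2K)$ at $\mu=0$.
All results carry over to $\lambda=0$ by exchanging $M$ and $K$.

The \texttt{quadeig} algorithm \cite{HMT} computes a numerical rank $r_M$
of $M$ and deflates $n-r_M$ infinite eigenvalues, with as many independent
eigenvectors. In \texttt{KVADeig}, Drma\v{c} and \v{S}ain Glibi\'{c}
\cite{DSG} add further steps toward the Kronecker form, and they derive
column-wise backward error bounds for the first two steps. They also
\emph{balance} the problem, that is, replace $Q(\lambda)$ with
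$D_lQ(\lambda)D_r$, where $D_l$ and $D_r$ are positive diagonal matrices.
In their experiments this markedly reduces the component-wise backward
errors. It is then natural to ask whether the right balancing would turn
the column-wise bounds into entry-wise ones.

Two quantities make the question precise. For a matrix $X\ne0$ with
singular values $\sigma_1\ge\sigma_2\ge\cdots$, put
\begin{equation}\label{defs}
\nu_r(X)=\sup_{D_l,D_r}\frac{\sigma_{r+1}(D_lXD_r)}{\sigma_1(D_lXD_r)},
\qquad
\rank_\delta X=\min_{X'\in\B_\delta(X)}\rank X'.
\end{equation}
Here $\B_\delta(X)$ is the set of all complex $X'$ with
$|X'-X|\le\delta|X|$ entry by entry. If $\nu_r(M)$ is tiny, then $M$ has
numerical rank at most $r$ whichever balancing is chosen. This decision has
entry-wise backward error at most $\delta$ exactly when $\rank_\delta M\le r$.

For $r=n-1$ the two notions agree. Bauer \cite{Bauer} showed that the
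infimum of $\kappa_\infty(D_lXD_r)$ is the spectral radius $\varrho$ of
$|X^{-1}||X|$. Following Demmel \cite{Demmel}, Rump \cite{Rump} proved that
the entry-wise relative distance of a real $X$ to singularity lies between
$1/\varrho$ and $(3+2\sqrt2)n/\varrho$; Zhang \cite{Zhang} has recently
sharpened this bound. In the same spirit, Betcke \cite{Betcke} found nearly
optimal scalings for one eigenvalue at a time. Deflation, however, must
account for many eigenvalues with one perturbation. A small example shows
what can happen.

\begin{example}\label{ex}
Let $0<\varepsilon\le1/10$, and let
\[
M=\begin{pmatrix}\Id_3+\varepsilon S&\Id_3\\ \Id_3&\Id_3\end{pmatrix},\quad
S=\begin{pmatrix}0&1&1\\1&0&1\\-1&1&0\end{pmatrix},\quad
C=e_2e_1^T-e_1e_2^T,\quad K=\Id_6 .
\]

\emph{Every balancing shows two infinite eigenvalues.}
Let $D_l=\diag(a_i)$, $D_r=\diag(b_j)$ and $\|D_lMD_r\|_2=1$. Then
$a_ib_i\le1$, so one of $a_1b_2$, $a_2b_3$, $a_3b_1$ is at most one. Change
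the sign of the corresponding entry of $S$. The new entries satisfy
\begin{equation}\label{cycle}
s_{12}s_{23}s_{31}=s_{21}s_{32}s_{13},
\end{equation}
so that $s_{ij}=u_iv_j$ for $i\ne j$, with some $u,v\in\{\pm1\}^3$.
Replacing $S$ with $uv^T$ gives $M$ rank four, and it changes $D_lMD_r$ by
at most $3\varepsilon$ in norm. Hence $\nu_4(M)\le3\varepsilon$.

\emph{No entry-wise perturbation with $\delta<1/2$ has two independent
eigenvectors at infinity.} Let primes denote perturbed entries. The Schur
complement of the trailing block of $M'\in\B_\delta(M)$ is
$\Delta+\varepsilon S'$, with $\Delta$ diagonal. If its rank is at most one,
then $S'$ satisfies (\ref{cycle}). But each argument has moved by less than
$\pi/6$, so the two sides of (\ref{cycle}) have real parts of opposite
signs. Hence $\rank_\delta M\ge5$.

\emph{Even the number of eigenvalues is not backward stable.}
Up to a nonzero factor, the coefficient of $\mu$ in
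$\det(M'+\mu C'+\mu^2K')$ is
\[
\varepsilon^2(c'_{12}s'_{23}s'_{31}+c'_{21}s'_{13}s'_{32})
-\varepsilon\Delta_{33}(c'_{12}s'_{21}+c'_{21}s'_{12}).
\]
For $\delta\le1/10$ the first bracket has modulus at least $1.3$, the second
at most $4.2\delta$, and $|\Delta_{33}|\le4.7\delta$. The coefficient is
therefore nonzero for $\delta\le\sqrt\varepsilon/4$. Two infinite
eigenvalues, with any Jordan structure, thus require an entry-wise error
larger than $\sqrt\varepsilon/4$.

The usual residual test does not notice the problem. All vectors
$x=(z^T,-z^T)^T$ with $z\in\{\pm1\}^3$ satisfy
$|Mx|\le\varepsilon|M||x|$, and they span three dimensions.
\hfill$\diamond$
\end{example}

We determine for which ranks this happens, and show that the discrepancy can
be nearly as large as the dimension. In the following summary,
$\varepsilon>0$ is arbitrarily small and $\delta<1$ is prescribed.
\begin{enumerate}
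\item For $n\ge9$ and $1\le r<n$, smallness of $\nu_r$ implies entry-wise
closeness to rank at most $r$ exactly when $r\in\{1,2,n-1\}$
(Theorem \ref{T:class}).
\item For $5\le r<n$ there is an $M$ with $\nu_r(M)\le\varepsilon$ and
$n-\rank_\delta M=O(n\log(2n/r)/\sqrt r)$ (Theorem \ref{T:gap}). For
instance, every balancing may show $0.99\,n$ null vectors when only
$O(\sqrt n)$ are attainable entry-wise.
\item A deterministic procedure that knows $|M|$, sees $M$ through
norm-wise accurate balanced copies, finds all exact null vectors and is
entry-wise stable needs $\Omega(n/\log^2n)$ copies
(Theorem \ref{T:queries}).
\item For algebraic multiplicities, which govern the later deflation steps,
the gap can be $n-1$ against one (Theorem \ref{T:later}).
\end{enumerate}
These obstructions are present in exact arithmetic. They differ from the one
found by Mastronardi and Van Dooren \cite{MVD} for $n=1$, which comes from
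errors in the computed roots.

The closest earlier work is in tropical linear algebra. Develin, Santos and
Sturmfels \cite{DSS} showed that the tropical and the Kapranov rank agree in
rank at most two and in corank one, and they separated them by
nonrepresentable matroids; see also \cite{KR}. Shitov found a $6\times6$
example \cite{Sh6}, on which Example \ref{ex} is modeled, and classified the
cases of equality \cite{ShB}. He also constructed matrices of tropical rank
$n^{1/2+o(1)}$ and Kapranov rank $n-o(n)$ \cite{ShS}. From that paper we take
the use of a dimension count together with a pattern that has no large
homogeneous block. Our counting of sign patterns follows \cite{AFR,AMY}.

The tropical theorems concern orders of magnitude, and they do not answer our
question. Low tropical rank means that cancellation is \emph{possible} in each
large minor, whereas small $\nu_r$ means that all these cancellations
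\emph{occur}, in one numerical matrix. A Hadamard matrix, for example, has
tropical rank one and is perfectly conditioned. Likewise, a tropical lift
reproduces the magnitudes of the entries but not their values.

\subsection{Outline of the paper}
In \S\ref{S:bal} we relate $\nu_r$ to the rank decisions of \texttt{KVADeig}
and identify entries that no balancing can expose. The ranks are classified in
\S\ref{S:class}, and the lower bounds are proved in \S\ref{S:gap}. The later
deflation steps are treated in \S\ref{S:later}. We close in \S\ref{S:concl}
with the questions that remain open.

\section{Balancing and numerical rank}\label{S:bal}

\subsection{Rank decisions in the pivoted QR factorization}
Let $R$ be the triangular factor in the column pivoted QR factorization of the
balanced matrix $\widehat M=D_lMD_r$. Three truncation rules with a threshold
$0<\tau<1$ are considered in \cite[\S2.3.1]{DSG}. They return the first $k$ for
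which $|R_{k+1,k+1}|$ is at most $\tau|R_{kk}|$, at most
$\tau\|\widehat M\|_F$, or at most $\tau$ times the largest Frobenius norm of
the three coefficients.

\begin{proposition}\label{P:qr}
Let $1\le r<n$ and $\nu_r(M)\le(\tau/2)^r/\sqrt n$. In exact arithmetic, each
of the three rules returns a rank at most $r$, for every balancing and every
parameter scaling.
\end{proposition}
\begin{proof}
Parameter scaling multiplies $M$ by a scalar, which does not affect $\nu_r$.
By the pivoting, the leading block of $R$ of order $r+1$ is $\diag(R_{ii})T$,
where the $|R_{ii}|$ are nonincreasing and $T$ is unit upper triangular with
$|T_{ij}|\le1$. Since $\|T^{-1}\|_2\le2^r$,
\[
|R_{r+1,r+1}|\le2^r\sigma_{r+1}(\widehat M)
\le\tau^r\sigma_1(\widehat M)/\sqrt n\le\tau^r|R_{11}|.
\]
The last two criteria therefore hold for $k=r$, and the first holds for some
$k\le r$.
\end{proof}

\begin{remark}
Let $\nu_r(M)\le\varepsilon$ and $|M|\le uv^T$ with positive vectors $u,v$.
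Truncating the SVD of $\diag(u)^{-1}M\diag(v)^{-1}$ gives a matrix $M'$ of rank
at most $r$ with $|M'-M|\le n\varepsilon\,uv^T$. So in our counterexamples the
rank decision is backward stable column-wise, row-wise, and relative to any
other rank one majorant of $|M|$.
\end{remark}

\subsection{Entries that balancing cannot expose}
Any single entry can be made dominant by balancing. The next lemma shows that,
for suitable matrices, this can be done only in a few rows and columns at a
time.

\begin{lemma}\label{L:hide}
Let $A$ be an $n\times n$ matrix with no $s\times s$ zero submatrix, $s\le n$,
whose nonzero entries have moduli at least one. Let $X=A+E$ with
$|E_{ij}|\le t\le1/2$. Given $D_l$ and $D_r$, let $I$ and $J$ be the positions of
their $s-1$ largest diagonal entries, with ties broken arbitrarily. Then every
$F$ that vanishes in the rows $I$ and in the columns $J$ satisfies
\begin{equation}\label{hide}
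\|D_lFD_r\|_2\le2\|F\|_F\,\|D_lXD_r\|_2 .
\end{equation}
In particular, $\nu_r(X)\le2nt$ for $r\ge\rank A+2(s-1)$.
\end{lemma}
\begin{proof}
Let $a$ and $b$ be the $s$th largest diagonal entries of $D_l$ and $D_r$. The $s$
rows and $s$ columns with the largest factors meet in a nonzero entry of $A$,
where $|X_{ij}|\ge1/2$. Thus $\|D_lXD_r\|_2\ge ab/2$, while
$\|D_lFD_r\|_F\le ab\|F\|_F$. For the last claim, let $F$ be $E$ with the rows $I$
and the columns $J$ set to zero. Then $\rank(X-F)\le\rank A+2(s-1)$.
\end{proof}

For points and lines in the plane, the loss of $2(s-1)$ can be avoided.

\begin{lemma}\label{L:plane}
Let $(x_i,y_i)$ be $n\ge4$ distinct points and $y=\alpha_jx+\beta_j$ be $n$
distinct lines. Put $A_{ij}=\alpha_jx_i+\beta_j-y_i$, and assume that the nonzero
$A_{ij}$ have moduli at least one. If $|E_{ij}|\le t\le1/2$, then
$\nu_3(A+E)\le8nt$.
\end{lemma}
\begin{proof}
Two lines share at most one point, so Lemma \ref{L:hide} applies with $s=2$. Let
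$I=\{i_0\}$, $J=\{j_0\}$, and
\[
Y_{ij}=\alpha_jx_i+(\beta_j+E_{i_0j})-(y_i-E_{ij_0}+E_{i_0j_0}).
\]
Then $\rank Y\le3$. The matrix $F=A+E-Y$ vanishes in row $i_0$ and in column
$j_0$, and $|F_{ij}|\le4t$. Now use (\ref{hide}).
\end{proof}

\section{The ranks that balancing can certify}\label{S:class}

We say that balancing \emph{certifies} rank $r$ in dimension $n$ if for every
$\delta>0$ there is an $\varepsilon>0$ such that, for all nonzero
$X\in\CC^{n\times n}$,
\[
\nu_r(X)\le\varepsilon\quad\Longrightarrow\quad\rank_\delta X\le r .
\]
This is a weak requirement, since $\varepsilon$ may depend on $n$ and $\delta$ in
any way.

\begin{theorem}\label{T:class}
Let $n\ge9$ and $1\le r<n$. Balancing certifies rank $r$ if and only if
$r\in\{1,2,n-1\}$. For $3\le r\le n-2$ and every $\varepsilon>0$, there is a real
$X$ with $\nu_r(X)\le\varepsilon$ and $\rank_\delta X>r$ for all $\delta<1/2$.
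\end{theorem}

The proof occupies the next three subsections.

\subsection{The ranks from $3$ to $n-2$}
For $4\le r\le n-2$, take $X=M\oplus\Id_{r-4}\oplus0$ with $M$ from Example
\ref{ex}. Then $\nu_r(X)\le\nu_4(M)$, which is arbitrarily small, and
$\rank_\delta X\ge r+1$.

For $r=3$, take a real Pappus configuration of nine points and nine nonvertical
lines with exactly $27$ incidences. After stretching the $y$ axis, it defines a
matrix $A$ as in Lemma \ref{L:plane}. Let $X_0$ be $A$ with one zero replaced by a
small $t>0$, namely the zero that places the third cross point on the Pappus
line. Then $\nu_3(X_0)\le72t$.

For $\delta<1$, every matrix in $\B_\delta(X_0)$ has the zero pattern of $X_0$. If
one of them had rank at most three, its factorization would give nine points and
nine lines in the complex projective plane. These are distinct, because the
rows, and also the columns, have distinct zero patterns. They would satisfy
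exactly the other $26$ incidences, contrary to Pappus' theorem. So we can take
$X=X_0\oplus0$.

\subsection{The ranks $1$ and $n-1$}\label{SS:seq}
For the positive statements we use sequences of matrices of a fixed, possibly
rectangular, size. We suppress the index of the sequence and pass to
subsequences freely; in particular, the zero pattern is fixed. Write $Y\approx X$
if $|Y-X|\le o(1)|X|$. Consider the following property.
\begin{itemize}
\item[$(H_r)$] Whenever a submatrix of $X$, with its rows and columns multiplied by
sequences of nonzero scalars, converges along a subsequence, the limit has rank
at most $r$.
\end{itemize}
If $\nu_r(X)\to0$, then $(H_r)$ holds, because the factors of the remaining rows and
columns may tend to zero in (\ref{defs}). The property passes to submatrices, to
$X^T$, and to any $Y\approx X$. If rank $r$ were not certified, there would be a
$\delta>0$ and a sequence with $\nu_r(X)\to0$ and $\rank_\delta X>r$. It therefore
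suffices to deduce from $(H_r)$ that, along a subsequence, $X\approx Y$ with
$\rank Y\le r$.

\paragraph{Rank $1$.} We may assume $X_{11}\ne0$. For $i,j>1$, compare the products
$X_{11}X_{ij}$ and $X_{i1}X_{1j}$. If they are not both zero, scale this $2\times2$
submatrix so that the two entries of the larger product equal one and the other
two have moduli at most one. By $(H_1)$ the ratio of the products tends to one.
Hence $X_{ij}\approx X_{i1}X_{1j}/X_{11}$ for all $i,j$.

\paragraph{Rank $n-1$.} This is the qualitative form of the Bauer--Rump theorem; we
include a proof for complex $n\times n$ matrices. If all terms of $\det X$ vanish,
take $Y=X$. Otherwise, by duality for the assignment problem \cite{ON}, we can
permute and scale $X$ so that $|X_{ii}|=1$ and $|X_{ij}|\le1$. Along a subsequence,
$X$ tends to a singular matrix. With $\circ$ the entry-wise product, the
polynomials $W\mapsto\det(X+X\circ W)$ then tend to a polynomial $g$ with $g(0)=0$.
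The coefficient of $W_{11}\cdots W_{nn}$ in $g$ has modulus one, so $g\not\equiv0$ on
some complex line through the origin. Hurwitz's theorem on this line gives
$W\to0$ with $X+X\circ W$ singular.

\subsection{The rank $2$}
Let $X$ be $m\times n$ with property $(H_2)$. We use induction on $m+n$. The claim is
trivial if $\min(m,n)\le2$, so after a transposition we assume $m\ge n\ge3$.

We may assume that all cross ratios $X_{ij}X_{kl}/(X_{il}X_{kj})$ of nonzero entries
converge in $\CC\cup\{\infty\}$. Call two nonzero columns $u,v$ \emph{parallel} if
$u\approx\gamma v$ for a scalar sequence $\gamma$. Equivalently, they have the same
support and their cross ratios tend to one.

A zero row, a zero column, or one of two parallel columns can be deleted, and
restored after using the induction hypothesis. Next, suppose that some column has
its only nonzero entry in row $i$. Then $X$ without row $i$ has property $(H_1)$.
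Indeed, a limit of rank at least two could be bordered by row $i$, scaled to tend
to zero, and by that column, scaled to have the entry one. This would contradict
$(H_2)$. In this case the result for rank one finishes the proof.

So we assume that $X$ has no zero row and no parallel columns, and that each
column has at least two nonzero entries.

\subsubsection{Removing a row}
We claim that some row can be deleted without creating parallel columns. The
argument adapts the proof of Bondy's theorem on induced subsets \cite{Bondy}.

Suppose not. For each row $i$, join by an edge labeled $i$ two columns that become
parallel when row $i$ is deleted. This multigraph has $n$ vertices and $m\ge n$
edges. It therefore has a cycle $v_1,\dots,v_c,v_{c+1}=v_1$ with $c\ge2$ and with
distinct labels $i_1,\dots,i_c$.

The supports of $v_k$ and $v_{k+1}$ can differ only at $i_k$. Going around the cycle
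the other way shows that they agree there too. So all the $v_k$ have the same
support $\Sigma$. It contains each $i_k$, since $v_k$ and $v_{k+1}$ are not parallel.
We can thus write
\[
v_{k+1}(i)\approx\gamma_kv_k(i)\quad(i\ne i_k),\qquad
v_{k+1}(i_k)=\gamma_k\theta_kv_k(i_k),
\]
where $\theta_k$ is a cross ratio whose limit is not one. Put
$\theta=(\gamma_1\cdots\gamma_c)^{-1}$. Following row $i_k$ around the cycle gives
$\theta_k\approx\theta$. A row of $\Sigma$ that is not a label would give
$\theta\to1$, which is impossible. Hence $\Sigma=\{i_1,\dots,i_c\}$.

If $c\ge3$, the rows $i_1,i_2,i_3$ of $(v_1,v_2,v_3)$ are, up to scaling and $\approx$,
\[
\begin{pmatrix}1&\theta&\theta\\1&1&\theta\\1&1&1\end{pmatrix},
\qquad\text{with determinant }(1-\theta)^2 .
\]
This matrix has a nonsingular limit; if $\theta\to\infty$, first divide its first two
rows by $\theta$. This contradicts $(H_2)$.

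If $c=2$, then $v_1$ and $v_2$ vanish outside two rows, where they form a block that
scales to $\left(\begin{smallmatrix}1&\theta\\1&1\end{smallmatrix}\right)$ up to
$\approx$. It can again be scaled to have a nonsingular limit. A third row has a
nonzero entry, necessarily in a third column. Scale this column so that its
entries in the two rows tend to zero, and then scale the third row so that the
nonzero entry is one. The limit has rank three, again a contradiction.

\subsubsection{Restoring the row}
Let $z^T$ be the deleted row. By induction, the remaining matrix is $\approx Y$ with
$\rank Y\le2$. The columns $y_j$ of $Y$ are nonzero and not parallel, so any two of
them are eventually linearly independent. Any three therefore satisfy a relation
$c_jy_j+c_ky_k+c_ly_l=0$ with nonzero coefficients. We claim that
\begin{equation}\label{three}
|c_jz_j+c_kz_k+c_lz_l|\le o(1)\max\{|c_jz_j|,|c_kz_k|,|c_lz_l|\}.
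\end{equation}

To see this, multiply these three columns of
$\left(\begin{smallmatrix}Y\\z^T\end{smallmatrix}\right)$ by $c_j,c_k,c_l$, normalize
the nonzero rows of the resulting matrix, and pass to a limit. The limits of the
rows of $Y$ lie in the plane of vectors with zero sum. If they were multiples of
one vector, that vector would have two nonzero coordinates, and two columns of
$Y$ would be parallel. So they span the plane. By $(H_2)$ the limit of the last row
lies in it too, which is (\ref{three}).

By (\ref{three}), two zero entries would force $z=0$, so $z$ has at most one. Let
$[j\,k]$ be the determinant of $y_j,y_k$ in a basis of the range of $Y$. If $z$ has no
zero entry, choose $j\ne k$ to maximize $|[j\,k]|/|z_jz_k|$. If $z_j=0$, keep this $j$
and choose $k\ne j$ to maximize $|[j\,k]|/|z_k|$. For any other $l$,
\[
y_l=\alpha y_j+\beta y_k,\qquad
\alpha=\frac{[l\,k]}{[j\,k]},\quad\beta=\frac{[j\,l]}{[j\,k]},
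\]
and maximality gives $|\alpha z_j|\le|z_l|$ and $|\beta z_k|\le|z_l|$. Let
$\widetilde z^{\,T}$ be the vector in the row space of $Y$ that agrees with $z^T$ at $j$
and $k$. Then $\widetilde z_l=\alpha z_j+\beta z_k$, and (\ref{three}) gives
$|\widetilde z_l-z_l|\le o(1)|z_l|$. Appending $\widetilde z^{\,T}$ to $Y$ completes the
induction, and the proof of Theorem \ref{T:class}. \qed

\section{Lower bounds for the first deflation step}\label{S:gap}

Lemma \ref{L:hide} lets us put arbitrary small numbers in place of the zeros of $A$.
We therefore look for an $A$ of low rank that consists almost entirely of zeros and
yet has no large zero submatrix.

\subsection{A sparse matrix of low rank}
We use the intersection pattern of small random sets, a device familiar from the
set disjointness problem \cite{BFS}.

\begin{lemma}\label{L:sparse}
Let $2\le d\le n$ and $w=\lceil\log_2(en/d)\rceil+2$. There is an $n\times n$ matrix $A$
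with entries in $\{0,1,\dots,w^2\}$ that has rank at most $d$, has no $d\times d$ zero
submatrix, and has $N\le\frac94n^2w^2/d$ nonzero entries.
\end{lemma}
\begin{proof}
Let $u_1,\dots,u_n\in\mathbb R^d$ be independent, each a sum of $w$ independent and
uniformly chosen coordinate vectors. Put $A_{ij}=u_i^Tu_j$.

A given $u_i$ is supported in a given set of at most $d/2$ coordinates with
probability at most $2^{-w}$. The probability that some $d$ of the vectors are
supported in one such set is thus at most
\[
2^d(en/d)^d\,2^{-wd}\le2^{-d}\le1/4 .
\]
Outside this event, any $d$ of the vectors cover more than half of the coordinates.
Any two such families then share a coordinate, so $A$ has no $d\times d$ zero
submatrix.

For $i\ne j$, the probability that $A_{ij}\ne0$ is at most $w^2/d$. Since $w\ge4$ and
$d\le n$, the expectation of $N$ is at most $n+n^2w^2/d\le\frac98n^2w^2/d$. By Markov's
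inequality, the bound on $N$ fails with probability at most $1/2$.
\end{proof}

\subsection{An almost total gap}

\begin{theorem}\label{T:gap}
Let $5\le r<n$ and $\varepsilon,\delta\in(0,1)$, and put
\[
\kappa=\frac{3n\,(7+\log_2(n/r))}{\sqrt r}.
\]
There are $n\times n$ matrices $M$ and $C$ with positive entries such that:
\begin{itemize}
\item[(i)] For every balancing, $D_lMD_r$ and $D_lCD_r$ can be perturbed, each by at
most $\varepsilon$ times its own spectral norm, so that they have $n-r$ independent
common null vectors. In particular, $\nu_r(M)\le\varepsilon$.
\item[(ii)] Every $M'\in\B_\delta(M)$ satisfies $\dim\ker M'\le\kappa$.
\item[(iii)] All $M'\in\B_\delta(M)$ and $C'\in\B_\delta(C)$ satisfy
$\dim(\ker M'\cap\ker C')\le2\kappa^2/n$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $A$ from Lemma \ref{L:sparse} with $d=\lceil r/4\rceil$. Then
$w\le7+\log_2(n/r)$ and $N\le\kappa^2$. Let $Z$ be the set of the $n^2-N$ zero
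positions of $A$. We put $M=A+E$ and $C=A+G$, where $E$ and $G$ vanish outside $Z$ and
take values in $(0,t]$ on $Z$, with $t=\varepsilon/(2n)$.

Any such choice satisfies (i). Let $I,J$ be as in Lemma \ref{L:hide} with $s=d$, and
erase the entries of $E$ and $G$ that lie neither in the rows $I$ nor in the columns
$J$. By (\ref{hide}), these perturbations have the required size. The resulting
matrices annihilate every $x$ with
\[
Ax=0,\qquad x_J=0,\qquad(Ex)_I=0,\qquad(Gx)_I=0 .
\]
These conditions have rank at most $d+3(d-1)\le r$, and the vectors $D_r^{-1}x$ are
common null vectors after balancing.

For $m\ge n\ge k$, the complex $m\times n$ matrices with nullity at least $k$ form an
algebraic variety of dimension $mn-k(m-n+k)$. For $m=n$ and
$k=\lfloor\sqrt N\rfloor+1$, this is less than $|Z|$. The projection of the variety to
the entries in $Z$ is then not Zariski dense, so a nonzero polynomial $f_1$ in these
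entries vanishes on it. For $m=2n$ and $k=\lfloor2N/n\rfloor+1$, the dimension is less
than $2|Z|$. This gives a nonzero polynomial $f_2$ in the $Z$-entries of two matrices,
which vanishes whenever they have $k$ independent common null vectors. If $k>n$ in
either case, the assertion is trivial and we take the polynomial $1$.

It remains to choose the $2|Z|$ values $\xi_1,\xi_2,\dots$ of $E$ and $G$ so that
$f=f_1f_2$ has no zero in $\B_\delta(\xi)$. Let $h>\max\{1,\deg f\}$ be an integer, and
put $\xi_j=\eta^{h^j}$. The monomials $\xi^\alpha$ of $f$ have distinct weights
$p(\alpha)=\sum_j\alpha_jh^j$. On $\B_\delta(\xi)$, the modulus of such a monomial lies
between $(1-\delta)^h\eta^{p(\alpha)}$ and $2^h\eta^{p(\alpha)}$. For sufficiently small
$\eta\in(0,t]$, the term of least weight exceeds the sum of the moduli of all the
others. This proves (ii) and (iii).
\end{proof}

\begin{remark}
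Take $K=\Id_n$ and $\varepsilon$ as small as Proposition \ref{P:qr} requires. For
$r=\lceil\log^3n\rceil$, the first step deflates at least $n-r$ eigenvalues under every
balancing, while $\kappa=O(n/\sqrt{\log n})$. For $r=\lfloor n/100\rfloor$ we have
$\kappa=O(\sqrt n)$, and the bound in (iii) is $O(1)$. Common null vectors of $M$ and $C$
start Jordan chains of length at least two. They occur in constrained mechanical
systems, such as the mobile manipulator of \cite[Example 1.1]{DSG}.
\end{remark}

\subsection{Entries of moderate size}
The small entries in Theorem \ref{T:gap} are spread over an enormous range. A gap of
order $n$ remains when they all have the same modulus. We use Warren's theorem
\cite{Warren}: for $z\ge p\ge1$, a list of $z$ real polynomials of degree at most two in
$p$ variables takes at most $(8ez/p)^p$ sign patterns in $\{\pm1\}^z$.

\begin{lemma}[cf.\ \cite{AFR,AMY}]\label{L:sign}
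On any set $Z$ of $z\ge1$ positions of an $n\times n$ matrix, signs can be prescribed so
that every complex matrix whose real part has these signs has rank greater than
$z/(32n)$.
\end{lemma}
\begin{proof}
Let $\rho=\lfloor z/(16n)\rfloor$. A real matrix of rank at most $\rho$ is a product
$UV^T$, so its entries are quadratic polynomials in $p=2n\rho\le z/8$ variables. For
$\rho\ge1$, they take at most $(8ez/p)^p\le(64e)^{z/8}<2^z$ sign patterns on $Z$. For
$\rho=0$ they take none. Some pattern therefore forces real rank greater than
$z/(16n)$. Finally, $\rank\operatorname{Re}X\le2\rank X$.
\end{proof}

\begin{theorem}\label{T:signs}
Let $0<\varepsilon<1$ and $t=\varepsilon/(8n)$. In each of the following cases there is a
real $n\times n$ matrix $M$, with $t\le|M_{ij}|\le2n$, that satisfies the stated bounds for
all $\delta<1$.
\begin{itemize}
\item[(a)] If $n\ge512$ and $d=\lceil5\log_2^2n\rceil$, then
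$\nu_{r}(M)\le\varepsilon$ for $r\ge3d$, and $\rank_\delta M>n/64$.
\item[(b)] If $n=2p^3$ with an integer $p\ge2$, then
$\nu_3(M)\le\varepsilon$ and $\rank_\delta M>p/64$.
\end{itemize}
\end{theorem}
\begin{proof}
In both cases $M=A+tE$ with an integer matrix $A$. On the set $Z$ of zeros of $A$, the
entries $E_{ij}=\pm1$ are given by Lemma \ref{L:sign}; elsewhere $E_{ij}=1$. Relative
changes smaller than one preserve the signs of the real parts, so
$\rank_\delta M>|Z|/(32n)$.

For (a), take $A$ from Lemma \ref{L:sparse}. Here $d\le n$ and $w\le\log_2n$, so
$N\le n^2/2$ and $|Z|\ge n^2/2$. The bound on $\nu_r$ follows from Lemma \ref{L:hide}.

For (b), we use the grid of Elekes \cite{Elekes}. In Lemma \ref{L:plane}, let both
$(x,y)$ and $(\alpha,\beta)$ run through $\{1,\dots,p\}\times\{1,\dots,2p^2\}$. Each of the
$p^3$ lines with $\beta\le p^2$ contains $p$ of the points, so $|Z|\ge p^4$.
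\end{proof}

\subsection{Combining many balancings}\label{SS:queries}
One might still hope to factor several differently balanced copies of $M$ and to
combine the results in some other way than by comparing their ranks. The following
model covers such attempts.

A \emph{procedure with $q$ balancings} is deterministic and knows $|M|$ exactly. It
chooses at most $q$ pairs $(D_l,D_r)$, each depending on the earlier answers. For each
pair it receives a matrix $G$, about which it knows only that
\begin{equation}\label{oracle}
\|G-D_lMD_r\|_2\le\varepsilon\|D_lMD_r\|_2 .
\end{equation}
It then reports a rank, with no limit on its computing time. Here $G$ represents the
matrix of which a backward stable method computes the exact decomposition. We call
the procedure \emph{reliable} if, for all $M$ and all answers satisfying (\ref{oracle}),
the reported rank is at most $\rank M$ and at least $\rank_\delta M$ for some $\delta<1$.

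\begin{theorem}\label{T:queries}
Let $n\ge512$, $d=\lceil5\log_2^2n\rceil$, $q\ge1$ and $0<\varepsilon<1$. For every procedure
with $q$ balancings there are real matrices $M$ and $M^\flat$ with $|M|=|M^\flat|$, and one
list of answers that is valid for both, such that
\[
\rank M^\flat\le(2q+1)d,\qquad\rank_\delta M>n/64\quad\text{for all }\delta<1 .
\]
Hence a reliable procedure has $q>n/(128d)-1/2$.
\end{theorem}
\begin{proof}
Let $M=A+tE$ be the matrix of Theorem \ref{T:signs}(a). For index sets $I,J$, let
$M^{I,J}=A+tE^{I,J}$, where $E^{I,J}$ agrees with $E$ in the rows $I$ and in the columns
$J$, and equals one elsewhere. Only signs on $Z$ are changed, so $|M^{I,J}|=|M|$. Also,
\[
\rank M^{I,J}\le d+1+|I|+|J| .
\]

Answer each pair $(D_l,D_r)$ with $G=D_lM^{I,J}D_r$, where $I,J$ are the sets of Lemma
\ref{L:hide} for $s=d$. Let $I^*$ and $J^*$ be the unions of these sets over all the pairs,
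and put $M^\flat=M^{I^*,J^*}$. Its rank is at most $d+1+2q(d-1)\le(2q+1)d$.

For each pair, both $M-M^{I,J}$ and $M^\flat-M^{I,J}$ vanish in the rows $I$ and in the
columns $J$, and their Frobenius norms are at most $2nt$. Applying (\ref{hide}) with
$X=M$ and with $X=M^\flat$ shows that (\ref{oracle}) holds for both matrices. The
procedure reports the same rank for both, so reliability requires $(2q+1)d>n/64$.
\end{proof}

\begin{remark}
For $\varepsilon<1/(4\sqrt n)$, the bound is sharp up to the factor $O(\log^2n)$. In the
$j$th pair, scale the nonzero entries of column $j$ to modulus one, and make the other
columns so small that $\|D_lMD_r\|_F\le2\sqrt n$. Every matrix consistent with $|M|$ and
with these $n$ answers lies in $\B_\delta(M)$ for $\delta=4\sqrt n\,\varepsilon$. Reporting
the least rank of such a matrix is reliable.
\end{remark}

\begin{remark}
With complete pivoting, the QR factorization has both column-wise and row-wise error
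bounds; see \cite[\S2.1]{DSG}. This only replaces $q$ with $2q$ in Theorem
\ref{T:queries}. For each pair, let $I$ and $J$ be the unions of the sets belonging to two
scalings, one that normalizes the columns of $D_lMD_r$ and one that normalizes its rows.
Both depend only on $|M|$ and the pair. By (\ref{hide}), the answer then has relative error
at most $\sqrt n\,\varepsilon$ in every column and every row.
\end{remark}

\section{A lower bound for the later deflation steps}\label{S:later}

After the first step, \texttt{KVADeig} looks for longer Jordan chains. The relevant quantity
is then the algebraic multiplicity. Here the gap can be as large as $n-1$ against one, for a
pencil whose first infinite eigenvalue is exact.

Let $n\ge4$ and $0<\varepsilon<1$. Put
\begin{equation}\label{later}
M=\begin{pmatrix}1&1\\1&1\end{pmatrix}\oplus\Id_{n-2},\qquad
C=\varepsilon^2e_1e_1^T+P,\qquad K=\sum_{j=1}^ne_je_{j+2}^T ,
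\end{equation}
where the indices in $K$ are taken modulo $n$. The matrix $P$ has ones at the $n-1$ positions
$(1,3),(3,4),\dots,(n-1,n),(n,1)$ and zeros elsewhere.

\begin{theorem}\label{T:later}
For every balancing and every parameter scaling of (\ref{later}), one obtains a regular pencil
with at least $n-1$ infinite eigenvalues by setting to zero a single entry, whose modulus is at
most $\varepsilon$ times the spectral norm of its coefficient matrix. On the other hand, if
$\delta<1$, every pencil with coefficients in $\B_\delta(M)$, $\B_\delta(C)$, $\B_\delta(K)$ has at
most one infinite eigenvalue, counted with algebraic multiplicity.
\end{theorem}
\begin{proof}
Give the indices $1$ and $2$ the level $0$, and give $j\ge3$ the level $j-2$, modulo $n-1$. From row
to column, each nonzero entry of $P$ raises the level by one, and each nonzero entry of $K$ raises
it by one or two. The remaining nonzero entries preserve the level. In a term of the determinant,
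the total increase is a multiple of $n-1$. So a term of $\det(M+\mu C+\mu^2K)$ that uses $P$ or $K$
has degree at least $n-1$. For all $M',C',K'$ that vanish where $M,C,K$ do, we therefore have
\begin{equation}\label{det}
\det(M'+\mu C'+\mu^2K')=
(m'_{11}m'_{22}-m'_{12}m'_{21}+\mu\,c'_{11}m'_{22})\prod_{j=3}^nm'_{jj}+O(\mu^{n-1}).
\end{equation}
Relative changes smaller than one cannot annihilate the coefficient of $\mu$. This proves the
second claim.

Parameter scaling multiplies each coefficient by a scalar and does not affect the first claim.
Let hats denote balanced matrices, and put $m=\widehat m_{11}$. Then
$\widehat c_{11}=\varepsilon^2m$. Since $P$ is a cycle, the product of the $n-1$ nonzero entries of
$\widehat P$ is
\[
\pi=m\prod_{j=3}^n\widehat m_{jj}.
\]
If $\widehat c_{11}>\varepsilon\|\widehat C\|_2$, then all entries of $\widehat P$ are below
$\varepsilon m$, and $\pi<\varepsilon^{n-1}m^{n-1}$. If
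$\widehat m_{jj}>\varepsilon\|\widehat M\|_2$ for all $j\ge3$, then
$\pi>\varepsilon^{n-2}m^{n-1}$. These inequalities are incompatible, so $\widehat c_{11}$ or some
$\widehat m_{jj}$ with $j\ge3$ is as small as claimed.

Set this entry to zero. The leading $2\times2$ block of $\widehat M$ is singular, so (\ref{det})
reduces to $O(\mu^{n-1})$. The pencil is regular because $\widehat K$ is nonsingular.
\end{proof}

\begin{remark}
Theorem \ref{T:later} concerns backward errors. We do not claim that a particular staircase
algorithm finds all $n-1$ eigenvalues. Deflating them is norm-wise backward stable under every
balancing, whereas deflating even two has entry-wise backward error at least one.
\end{remark}

\section{Concluding remarks}\label{S:concl}

Our results are consistent with the column-wise analysis and the experiments in \cite{DSG}. They
show that no choice of diagonal scaling turns that analysis into a general entry-wise guarantee.
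For $n\ge9$, the rank decision can be certified in this way only for the ranks $1$, $2$ and $n-1$.
In the worst case, all but a vanishing fraction of the deflated eigenvectors are unattainable by a
common entry-wise perturbation. In the model of \S\ref{SS:queries}, a remedy needs, up to
logarithmic factors, one balancing per column.

Two questions remain open. We do not know whether the order $n/\sqrt r$ in Theorem
\ref{T:gap}(ii) is optimal up to logarithms. Further, the bounds of \S\ref{S:gap} concern the number
of independent eigenvectors, which is what the first step asserts. If only the number of
eigenvalues removed in that step is to be matched, with any Jordan structure, our lower bound on
the entry-wise error is the $\sqrt\varepsilon/4$ of Example \ref{ex}. We do not know whether, in a
fixed dimension, this error can stay bounded away from zero as $\varepsilon\to0$.

\begin{thebibliography}{99}\small
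\bibitem{AFR} N. Alon, P. Frankl, V. R\"odl. Geometrical realization of set systems and
probabilistic communication complexity. \emph{Proc. 26th FOCS}, 1985.
\bibitem{AMY} N. Alon, S. Moran, A. Yehudayoff. Sign rank versus VC dimension. arXiv:1503.07648.
\bibitem{BFS} L. Babai, P. Frankl, J. Simon. Complexity classes in communication complexity
theory. \emph{Proc. 27th FOCS}, 1986.
\bibitem{Bauer} F. L. Bauer. Optimally scaled matrices. \emph{Numer. Math.} 5, 1963.
\bibitem{Betcke} T. Betcke. Optimal scaling of generalized and polynomial eigenvalue problems.
\emph{SIAM J. Matrix Anal. Appl.} 30, 2008.
\bibitem{Bondy} J. A. Bondy. Induced subsets. \emph{J. Combin. Theory Ser. B} 12, 1972.
\bibitem{Demmel} J. Demmel. The componentwise distance to the nearest singular matrix.
\emph{SIAM J. Matrix Anal. Appl.} 13, 1992.
\bibitem{DSS} M. Develin, F. Santos, B. Sturmfels. On the rank of a tropical matrix.
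arXiv:math/0312114.
\bibitem{DSG} Z. Drma\v{c}, I. \v{S}ain Glibi\'{c}. New numerical algorithm for deflation of
infinite and zero eigenvalues and full solution of quadratic eigenvalue problems.
arXiv:1904.05418.
\bibitem{Elekes} G. Elekes. Sums versus products in number theory, algebra and Erd\H{o}s geometry.
In \emph{Paul Erd\H{o}s and his Mathematics II}, 2002.
\bibitem{HMT} S. Hammarling, C. J. Munro, F. Tisseur. An algorithm for the complete solution of
quadratic eigenvalue problems. \emph{ACM Trans. Math. Software} 39(3), 2013.
\bibitem{KR} K. H. Kim, F. W. Roush. Kapranov rank vs.\ tropical rank.
\emph{Proc. Amer. Math. Soc.} 134, 2006.
\bibitem{MVD} N. Mastronardi, P. Van Dooren. Revisiting the stability of computing the roots of a
quadratic polynomial. \emph{Electron. Trans. Numer. Anal.} 44, 2015.
\bibitem{ON} M. Olschowka, A. Neumaier. A new pivoting strategy for Gaussian elimination.
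\emph{Linear Algebra Appl.} 240, 1996.
\bibitem{Rump} S. M. Rump. Ill-conditioned matrices are componentwise near to singularity.
\emph{SIAM Review} 41, 1999.
\bibitem{Sh6} Ya. Shitov. Example of a 6-by-6 matrix with different tropical and Kapranov ranks.
arXiv:1012.5507.
\bibitem{ShB} Ya. Shitov. When do the $r$-by-$r$ minors of a matrix form a tropical basis?
\emph{J. Combin. Theory Ser. A} 120, 2013.
\bibitem{ShS} Ya. Shitov. A separation between tropical matrix ranks. arXiv:1712.03071.
\bibitem{Warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds.
\emph{Trans. Amer. Math. Soc.} 133, 1968.
\bibitem{Zhang} T. Zhang. Plank theorems, Gaussian probabilistic estimates and Rump's 100 Euro
conjecture. arXiv:2603.07423.
\end{thebibliography}

\end{document}
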